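\documentclass{siamltex}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trace}{{\rm trace}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Ropt}{R_{\rm opt}}
\newcommand{\Neg}{\mathcal{J}}
\newcommand{\Nor}{\mathcal{N}}

\begin{document}

\title{The optimal error of Dictionary Learning and its price in classification for nearly Gaussian data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Classification by Dictionary Learning (DL) fits $k$ atoms to unlabeled signals in $\R^n$, represents each signal by $\tau$ atoms, and applies a linear classifier to the sparse code. We show that solving the DL problem accurately can remove the whole benefit of this nonlinear representation. Consider Gaussian data, or data at relative entropy $o(n)$ from a Gaussian. Let $\tau$ be proportional to $n$, and let the covariance be well conditioned, with effective rank larger than $\tau$ by a fixed factor. We first determine the optimal reconstruction error, including its constant, as $n\to\infty$ and $k/n\to\infty$. We then consider labels that depend on a fixed number of random directions, drawn independently of the dictionary. If a coder is linear on each support and its error is within a factor $1+o(1)$ of the optimum, then the best classifier on the codes is asymptotically no better than the same decision rule applied to an affine function of the raw signal. This holds however fast $k$ grows. For white data the factor $1+o(1)$ is sharp, and a large constant factor allows nearly Bayes accuracy with exponentially many atoms. Finally, for any density with finite entropy and second moment and any $2\le\tau<n$, we prove that such coders with an error of the optimal order cannot give a universally consistent DL classifier.
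\end{abstract}

\begin{keywords}
Dictionary Learning, Sparse coding, Classification, Consistency, Random dictionaries, Relative entropy
\end{keywords}

\begin{AMS}
41A46, 62H30, 94A34, 15A23.
\end{AMS}

\section{Introduction}
Dictionary Learning (DL) approximates a data matrix $Y$ by a product $DX$, where $D$ has more columns than rows and each column of $X$ has few nonzero entries \cite{AEB}. In image classification these sparse columns replace the images as the input of a linear classifier. Since the code is a nonlinear function of the image, one hopes that a large dictionary will separate classes that are not linearly separable.

Brandoni, Porcelli and Simoncini \cite{BPS} develop fast proximal alternating (PALM) methods for the matrix and Tensor-Train (TT) forms of this problem, and assess them both by the residual and by the classification rate. The two measures do not always agree. On MNIST the success rate of their Lipschitz based methods falls along the iterations, which they read as a sign of overfitting. This raises a question that is independent of the algorithm. If the data and the number of atoms are unlimited, and the DL problem is solved globally, how good is the classifier?

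It has long been observed that good reconstruction and good classification are different goals. Supervised formulations \cite{MBPSZ} and local coding \cite{YZG} were introduced for this reason. Experiments indicate that the coder may matter more than the training of the dictionary \cite{CN}, and that sparse codes are very sensitive to image distortions \cite{LS}. Generalization bounds for predictors built on sparse codes \cite{MG} control the estimation error, but not the best attainable accuracy. For fixed random features in place of learned codes, high dimensional theory shows an equivalence with a linear model when the number of features is proportional to the dimension \cite{HL}. That equivalence ends as the number of features grows, and polynomials of every fixed degree are eventually learned \cite{GMMM}.

We prove that optimal sparse codes behave differently. The setting is high dimensional, nearly Gaussian data with a well conditioned covariance, whose effective rank exceeds a proportional sparsity level (Assumption~A). The labels depend on a few random directions. For a highly overcomplete dictionary and a nearly optimal coder, the classifier is essentially no better than the same decision rule applied to an affine function of the signal (Theorem~\ref{thm:main}). The estimate is uniform in the number of atoms and in the classifier matrix, so neither a larger dictionary nor more labeled data can help. For white data, any fixed relative slack in the residual invalidates this conclusion, and a large slack allows nearly Bayes accuracy (Proposition~\ref{prop:sharp}). A weaker obstruction, inconsistency, holds in each fixed dimension for every density with finite entropy and second moment, as soon as two atoms are used per signal (Theorem~\ref{thm:general}).

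The proof requires the optimal value of the DL problem with its exact constant, which we obtain in the same high dimensional regime (Theorem~\ref{thm:opt}). For isotropic signals, lower bounds by volume and rate-distortion arguments are given in \cite{AT,FRGR}, and random dictionaries are analyzed by the replica method in \cite{NOOK}. The closest rigorous result we know is \cite{MM}, where the overcompleteness needed to approximate all signals is determined up to a factor depending on the relative sparsity. We use Zador's random coding idea \cite{Zador}, a truncated second moment as in the analysis of sparse regression codes \cite{VT}, and block diagonal dictionaries as in \cite{MM}. The link with classification is an entropy identity, analogous to the one showing that the error of an optimal lattice quantizer is nearly Gaussian \cite{ZF}. We combine it with an entropy increment argument in the style of \cite{Tao} and with the near Gaussianity of random projections, see \cite{DF}.

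Our results concern unsupervised dictionaries and coders with a nearly optimal error. We do not claim that PALM or Orthogonal Matching Pursuit (OMP) reach this error, nor that the databases in \cite{BPS} satisfy our assumptions.

Section~\ref{sec:dl} fixes the model, and Section~\ref{sec:entropy} derives the entropy identity. The optimal error is computed in Section~\ref{sec:opt} and applied to classification in Section~\ref{sec:class}. Section~\ref{sec:concl} contains our conclusions, and Appendix~\ref{app:tools} states the published tools that we use.

\subsection*{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ the Frobenius norm. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $v_s$ is the volume of the unit ball of $\R^s$. We write $\KL$ for relative entropy, $h$ for differential entropy, $H$ for discrete entropy, and ${\rm B}(\cdot,\cdot)$ for the beta function. Logarithms are natural.

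\section{The DL problem and the data model}\label{sec:dl}
Unless otherwise stated, $2\le\tau<n<k$. We set
\[
s=n-\tau,\qquad N=\binom{k}{\tau}.
\]
Given $Y\in\R^{n\times p}$, the DL problem is
\begin{equation}\label{eq:dl}
\min_{D\in\R^{n\times k},\,X\in\R^{k\times p}}\|Y-DX\|_F^2 ,
\end{equation}
where the columns of $D$, the atoms, have unit norm and each column of $X$ has at most $\tau$ nonzero entries. We regard the columns of $Y$ as independent copies of a random vector $y$, and write $\Sigma=\E\,yy^T$.

\begin{definition}\label{def:coder}
A \emph{coder} consists of a measurable rule $y\mapsto S(y)$ selecting $\tau$ indices in $\{1,\dots,k\}$ and, for each $S$, of a linear map $x_S:\R^n\to\R^k$ whose values vanish outside $S$. The code of $y$ is $x(y)=x_{S(y)}(y)$, and the error of the dictionary and coder is $R=\E\|y-Dx(y)\|^2$. The infimum of $R$ over all dictionaries and coders is $\Ropt$.
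\end{definition}

Any support selection followed by least squares is a coder. This includes OMP and best $\tau$-term approximation. The latter minimizes $R$ for a given $D$, so $\Ropt$ is the optimal value of the population form of (\ref{eq:dl}).

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma$. We use the following conditions.

\vskip 0.05in
{\sc Assumption A}
\begin{description}
\item[(A1)] $y$ has a density, $\trace\,\Sigma=n$, and
$\Neg:=\frac12\log\det(2\pi e\Sigma)-h(y)$ is finite.
\item[(A2)] For some $\sigma>0$, the numbers $q_i=\tau\lambda_i/\trace\,\Sigma$ lie in $[\sigma,1-\sigma]$.
\end{description}
\vskip 0.05in

The trace condition is a normalization. The quantity $\Neg\ge0$ is the relative entropy of the law of $y$ with respect to $\Nor(0,\Sigma)$. Since $\sum_iq_i=\tau$, Assumption~A2 implies $\sigma\le\tau/n\le1-\sigma$, and for $\Sigma=I$ it says nothing more. In general it requires a bounded condition number and $\tau\le(1-\sigma)\,\trace\,\Sigma/\|\Sigma\|$. Under Assumption~A2, the letters $c$ and $C$ denote positive constants that depend only on $\sigma$ and may change from line to line.

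Our candidate for the optimal error is
\begin{equation}\label{eq:Rstar}
R_*=s\left[\frac{\det\Sigma}{N^2}\left(\frac{\tau}{\trace\,\Sigma}\right)^{\tau}\right]^{1/s}.
\end{equation}

\subsection{The DL classification problem}
There are $n_p$ classes. Given a matrix $W\in\R^{\ell\times k}$ and a measurable decision rule $\psi:\R^\ell\to\{1,\dots,n_p\}$, the signal $y$ is assigned to the class $\psi(Wx(y))$. The classifier of \cite[Section~2.1]{BPS} has $\ell=n_p$ and
\begin{equation}\label{eq:rule}
\psi(u)=\argmax_j|u_j| ,
\end{equation}
where we break ties by the smallest index.

We assume that the label depends on $r$ linear measurements. Given $y$, it equals $j$ with probability $\eta_j(U^Ty)$, where $U\in\R^{n\times r}$ and $\eta$ is any measurable map from $\R^r$ to the probability vectors. The success rate is
\[
{\rm acc}(W)=\E_y\,\eta_{\psi(Wx(y))}(U^Ty).
\]
The entries of $U$ are independent $\Nor(0,1/n)$ variables, and $U$ is independent of $y$, of the dictionary and of the coder. This expresses the fact that (\ref{eq:dl}) does not see the labels. The matrix $W$ may depend on $U$ and $\eta$ in any way.

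Our benchmark is the best success rate of the rule $\psi$ on an affine function of standard Gaussian measurements,
\[
A_\psi(\eta)=\sup_{M\in\R^{\ell\times r},\ m\in\R^\ell}\ \E\,\eta_{\psi(Mg+m)}(g),\qquad g\sim\Nor(0,I_r).
\]
The Bayes rate for these measurements is $\E\max_j\eta_j(g)$, and it can be much larger.

For example, let $r=1$ and $n_p=2$, and let the label be the sign of $\cos(\omega g)$, with $\omega>0$. The Bayes rate is one. The rule (\ref{eq:rule}) applied to an affine function cuts the line into at most three intervals. The function ${\rm sign}\cos(\omega\,\cdot)$ has a primitive bounded by $\pi/(2\omega)$. Integrating by parts, its Gaussian integral over any interval is at most $\sqrt{\pi/2}/\omega$ in modulus. Hence
\begin{equation}\label{eq:stripes}
A_\psi(\eta)\le\frac12+\frac2\omega .
\end{equation}

\section{The signals that share a support}\label{sec:entropy}
The next lemma shows that the gap between $R$ and $R_*$ controls how far from Gaussian the signals with a given support can be. Supports of probability zero are ignored throughout.

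\begin{lemma}\label{lem:entropy}
Suppose Assumption~A1 holds, and let a dictionary and coder have error $R$. There are $\tau$-dimensional subspaces $V_S$ and numbers $0<a^2\le n/\tau$, $0<b^2\le R/s$ such that the matrices
\[
\Sigma_S=a^2\Pi_{V_S}+b^2(I-\Pi_{V_S})
\]
have trace $n$, and $\Delta_S=\KL\big({\rm law}(y\mid S)\,\|\,\Nor(0,\Sigma_S)\big)$ satisfies
\begin{equation}\label{eq:entropy}
0\le\E\,\Delta_S\le\frac s2\log\frac R{R_*}+\Neg .
\end{equation}
\end{lemma}
\begin{proof}
Let $V_S$ be a $\tau$-dimensional subspace containing the atoms in $S$, and let $R'=\E\,\dist(y,V_{S(y)})^2\le R$. Since $y$ has a density, $0<R'<n$. Set $a^2=(n-R')/\tau$ and $b^2=R'/s$. Then $\trace\,\Sigma_S=n$ and $\E\,y^T\Sigma_{S(y)}^{-1}y=\tau+s=n$. As $S$ is a function of $y$, we have $h(y\mid S)=h(y)-H(S)$. Therefore
\[
\E\,\Delta_S=\frac12\log\big((2\pi e)^na^{2\tau}b^{2s}\big)-h(y\mid S)
=H(S)+\Neg+\frac12\log\frac{a^{2\tau}b^{2s}}{\det\Sigma}.
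\]
Now use $H(S)\le\log N$, the bounds on $a$ and $b$, and (\ref{eq:Rstar}).
\end{proof}

\section{The optimal reconstruction error}\label{sec:opt}
Lemma~\ref{lem:entropy} gives $\Ropt\ge e^{-2\Neg/s}R_*$. We now construct dictionaries whose error is close to $R_*$. The difficulty is that the $N$ subspaces spanned by $k$ atoms are strongly dependent.

Fix a symmetric matrix $G$ with eigenvalues in $[1,\kappa]$, and let $\dist_G$ be the distance in the norm $\|x\|_G=(x^TGx)^{1/2}$. For a $\tau$-dimensional subspace $V$, let $G_V$ be the restriction of this quadratic form to $V$, in an orthonormal basis, and set
\[
w(V)=\frac{{\rm vol}\{x\in V^\perp:\ \dist_G(x,V)\le1\}}{v_s}=\left(\frac{\det G_V}{\det G}\right)^{1/2}.
\]
The second equality is the Schur complement formula. Restrictions and Schur complements of $G$ also have eigenvalues in $[1,\kappa]$. Factoring out the determinant on a common subspace, we get
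\begin{equation}\label{eq:w}
w(V')\le\kappa^{j/2}w(V)\qquad\mbox{if }\dim(V\cap V')\ge\tau-j .
\end{equation}
Let $g_1,g_2,\dots$ be independent $\Nor(0,I_n)$ vectors. For a unit vector $z$ define
\[
\Lambda(z)=\beta_\tau\,\E\,w\big({\rm span}(z,g_1,\dots,g_{\tau-1})\big),\qquad
\beta_\tau=\frac{2}{s\,{\rm B}(s/2,\tau/2)} .
\]
By (\ref{eq:w}), any two values of $\Lambda$ differ by a factor of at most $\sqrt\kappa$.

\begin{lemma}\label{lem:ball}
Let $1\le\tau<n$, let $V$ be a uniformly random $\tau$-dimensional subspace, and let $\|z\|=1$. The ratio of $\Prob(\dist_G(z,V)\le t)$ to $\Lambda(z)t^s$ lies in $[1/3,3]$ for $0<t\le1/n$, and tends to one as $t\to0$.
\end{lemma}
\begin{proof}
Let $\theta$ be the angle between $z$ and $V$, and set $V_1=V\cap z^\perp$ and $V_0=V_1\oplus\R z$. Almost surely $V=V_1\oplus\R(z+\omega\tan\theta)$ for a unit vector $\omega\perp V_0$. By invariance under the orthogonal maps fixing $z$, the pair $(V_0,\omega)$ is independent of $\theta$, the subspace $V_0$ is uniform among those containing $z$, and $\omega$ is uniform on the unit sphere of $V_0^\perp$. The density of $\tan^2\theta$ is $u^{s/2-1}(1+u)^{-n/2}/{\rm B}(s/2,\tau/2)$, so that
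\begin{equation}\label{eq:tan}
(1+u^2)^{-n/2}\beta_\tau u^s\le\Prob(\tan\theta\le u)\le\beta_\tau u^s .
\end{equation}
Set $\nu=\dist_G(\omega,V_0)\ge1$ and $T=\nu\tan\theta$. Polar coordinates give $\E(\nu^{-s}\mid V_0)=w(V_0)$. Moreover,
\[
\dist_G(z,V)=\min_{\gamma\in\R,\ v\in V_1}\|(1-\gamma)z-v-\gamma\,\omega\tan\theta\|_G .
\]
The norm on the right is at least $|1-\gamma|$ and at least $|\gamma|T$. Hence $\dist_G(z,V)\le t$ implies $T\le t/(1-t)$.

Conversely, let $\alpha z+v$, with $v\in V_1$, be the point of $V_0$ closest to $\omega$ in the norm $\|\cdot\|_G$. Then $|\alpha|\le\nu$. If $T<1$, the choice $\gamma=1/(1+\alpha\tan\theta)$ gives $\dist_G(z,V)\le\gamma T\le T/(1-T)$. Hence $T\le t/(1+t)$ implies $\dist_G(z,V)\le t$.

Applying (\ref{eq:tan}) conditionally on $(V_0,\omega)$, we find that the ratio lies between $(1+t)^{-s}(1+t^2)^{-n/2}$ and $(1-t)^{-s}$. Both claims follow, since $s\le n-1$.
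\end{proof}

For an index set $J$, write $Z_J={\rm span}\{g_i:\ i\in J\}$. The next lemma shows that the $N$ subspaces $Z_S$ approximate a given vector almost as well as independent subspaces would.

\begin{lemma}\label{lem:tail}
Let $\|z\|=1$ and let $\delta(z)$ be the minimum of $\dist_G(z,Z_S)$ over $S\subset\{1,\dots,k\}$ with $|S|=\tau$. If $\zeta:=\sqrt\kappa\,\tau^{2+8s/\tau}/k\le1/2$ and $0<t\le n^{-9}$, then
\[
\Prob(\delta(z)>t)\le\exp\big(-N\Lambda(z)t^s/12\big)+\exp\big(-1/(144\zeta)\big).
\]
\end{lemma}
\begin{proof}
Let $p_t=\Prob(\dist_G(z,Z_S)\le t)$. Call $S$ \emph{regular} if the Euclidean distances satisfy
\[
\dist(z,Z_J)\ge\tau^{-8|J|/\tau}\quad\mbox{for all nonempty proper subsets }J\subset S .
\]
Let $I_S$ be the indicator of the event that $S$ is regular and $\dist_G(z,Z_S)\le t$.

We first show that $\E I_S\ge p_t/2$. Condition on $Z_S$ and let $|J|=j$. Then $Z_J$ is a uniform subspace of $Z_S$. The squared distance from $z$ to $Z_J$ is at least that from the normalized projection of $z$ onto $Z_S$. The latter has the law ${\rm Beta}(\alpha,j/2)$, with $\alpha=(\tau-j)/2$, which stochastically dominates ${\rm Beta}(\alpha,j)$. So $\dist(z,Z_J)^2\le u$ has conditional probability at most
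\[
\frac{u^\alpha}{\alpha\,{\rm B}(\alpha,j)}=u^\alpha\prod_{i=1}^{j-1}\Big(1+\frac\alpha i\Big)\le u^\alpha\,\tau^{j_*},\qquad j_*=\min\{j,\tau-j\}.
\]
Here the product is at most $\tau^j$, and also at most $j^{2\alpha}$ because $1/i\le2\log(1+1/i)$. For $u=\tau^{-16j/\tau}$ we have $u^\alpha\le\tau^{-4j_*}$. There are at most $\tau^{j_*}$ subsets of size $j$. Thus $S$ is irregular with conditional probability at most $\sum_{j=1}^{\tau-1}\tau^{-2j_*}\le1/2$. By Lemma~\ref{lem:ball},
\begin{equation}\label{eq:mu}
\mu:=\sum_S\E I_S\ge Np_t/2\ge N\Lambda(z)t^s/6 .
\end{equation}

Next let $S\cap S'=J$, with $|J|=j$ and $1\le j<\tau$. Condition on the vectors indexed by $S$, and assume $I_S=1$. Put $d=\dist(z,Z_J)\ge\tau^{-8j/\tau}$, so that $t/d\le1/n$. We apply Lemma~\ref{lem:ball} in the space $Z_J^\perp$, with the norm $\dist_G(\cdot,Z_J)$ and the unit vector $(I-\Pi_{Z_J})z/d$. The random subspace $Z_{S'}\cap Z_J^\perp$ is uniform, of dimension $\tau-j$ and codimension $s$. So the conditional probability that $\dist_G(z,Z_{S'})\le t$ is at most
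\[
3\beta_{\tau-j}\,(t/d)^s\;\E\,w\big(Z_J+{\rm span}(z,g'_1,\dots,g'_{\tau-j-1})\big),
\]
where the $g_i'$ are new Gaussian vectors and $\beta_{\tau-j}$ is formed with the same $s$. We have $\beta_{\tau-j}\le\beta_\tau$. By (\ref{eq:w}), replacing the subspace with ${\rm span}(z,g'_1,\dots,g'_{\tau-1})$ costs a factor of at most $\kappa^{j/2}$. Since $\Lambda(z)t^s\le3p_t$, we obtain
\[
\E\,I_SI_{S'}\le9\,\big(\sqrt\kappa\,\tau^{8s/\tau}\big)^j\,p_t\;\E I_S .
\]
For a given $S$, at most $N(\tau^2/k)^j$ sets $S'$ meet $S$ in at least $j$ indices. The sum of $\E I_SI_{S'}$ over unordered intersecting pairs is therefore at most
\[
\frac92\,Np_t\,\mu\sum_{j\ge1}\zeta^j\le18\,\zeta\mu^2 .
\]
Also, the sum of $\E I_{S'}$ over the sets $S'$ that meet a given $S$ is at most $\zeta\mu$. If $\delta(z)>t$, then all $I_S$ vanish. The claim follows from (\ref{eq:mu}) and Theorem~\ref{thm:suen}.
\end{proof}

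It remains to adapt the law of the atoms to the data. The covariance that works is not $\Sigma$ itself.

\begin{proposition}\label{prop:random}
Let $\Sigma$ satisfy Assumption~A2, and set
\[
B=\Sigma^{-1}-\frac{\tau}{\trace\,\Sigma}\,I .
\]
Let the atoms of $D$ be independent $\Nor(0,B^{-1})$ vectors, scaled to unit norm. If $k\ge n^C$, then for every $y\in\R^n$
\[
\E_D\min_{\|x\|_0\le\tau}\|y-Dx\|^2\le\exp\Big(\frac{C\log n}{n}\Big)\,\frac{R_*}{s}\;y^TBy ,
\]
where $\|x\|_0$ is the number of nonzero entries of $x$.
\end{proposition}
\begin{proof}
The statement is unchanged by a scaling of $\Sigma$, so let $\trace\,\Sigma=n$ and $\alpha^2=n/\tau$. The eigenvalues $(1-q_i)/\lambda_i$ of $B$ lie in $[\sigma^2,1/\sigma]$. Take $G=\|B\|B^{-1}$, so that we may use $\kappa=\sigma^{-3}$. Represent the atoms as the normalized vectors $G^{1/2}g_i$, and put $z=G^{-1/2}y$. The distance from $y$ to the span of the atoms in $S$ is then $\dist_G(z,Z_S)$.

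We first bound $\Lambda$ from below. Extend it by $\Lambda(z)=\|z\|^{-s}\Lambda(z/\|z\|)$, and let $\phi(y)=\exp(-\|y\|^2/(2\alpha^2))$. The integral of $\phi$ over the $t$-neighborhood of a $\tau$-dimensional subspace does not depend on the subspace, and is asymptotic to $(2\pi\alpha^2)^{\tau/2}v_st^s$ as $t\to0$. Average over the subspace $G^{1/2}Z_S$ and divide by $t^s$. Lemma~\ref{lem:ball} gives
\begin{equation}\label{eq:norm}
\int\phi(y)\,\Lambda(G^{-1/2}y)\,dy=(2\pi\alpha^2)^{\tau/2}v_s .
\end{equation}
Dominated convergence applies, because $t^{-s}\,\Prob(\dist_G(z,Z_S)\le t)$ is bounded by a multiple of $\|z\|^{-s}$ uniformly in $t$, and $s<n$.

On the other hand, $Q^{-s/2}=\Gamma(s/2)^{-1}\int_0^\infty(u/2)^{s/2}e^{-uQ/2}\,du/u$ for $Q>0$. Since $\sum_i(1-q_i)=s$, a Gaussian integration yields
\begin{equation}\label{eq:gauss}
\int\phi(y)\,(y^TBy)^{-s/2}dy=\frac{(2\pi)^{n/2}\sqrt{\det\Sigma}}{2^{s/2}\,\Gamma(s/2)}\;I_0 ,
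\end{equation}
where
\[
I_0=\int_0^\infty\prod_{i=1}^n\left(\frac{u^{1-q_i}}{q_i+(1-q_i)u}\right)^{1/2}\frac{du}{u}.
\]
Each factor is at most one, by the weighted inequality of arithmetic and geometric means. Keeping a single factor shows that $I_0\le C$. The function $\Lambda(G^{-1/2}y)(y^TBy)^{s/2}$ varies by a factor of at most $\sqrt\kappa$. Dividing (\ref{eq:norm}) by (\ref{eq:gauss}) and using $v_s=\pi^{s/2}/\Gamma(s/2+1)$, we conclude that
\[
\Lambda(G^{-1/2}y)\ge\frac{2\,\alpha^\tau}{sI_0\sqrt{\kappa\det\Sigma}}\,(y^TBy)^{-s/2}.
\]
In other words, $N\Lambda(z)/12\ge t_*^{-s}$, where
\[
t_*^2=(6sI_0\sqrt\kappa)^{2/s}\,\frac{R_*}{s}\;y^TBy .
\]
This remains true if we replace $I_0$ by a constant upper bound, as we now do.

By homogeneity we may assume $\|z\|=1$. Then $\delta(z)\le\sqrt\kappa$, and $(k/\tau)^\tau\le N\le(ek/\tau)^\tau$ gives
\[
c\,(n/k)^{\tau/s}\le t_*\le C\,(n/k)^{\tau/s},\qquad \sigma\le\tau/s\le1/\sigma .
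\]
Let $t_0=n^{-9}$. If the exponent in $k\ge n^C$ is large enough, then $t_*\le t_0^2$ and $1/(144\zeta)\ge\sqrt k$. We integrate the bound of Lemma~\ref{lem:tail}, using its value at $t_0$ for $t>t_0$, and obtain
\[
\E\,\delta(z)^2\le\Gamma(1+2/s)\,t_*^2+\kappa\exp(-t_*^{-1/2})+\kappa\exp(-\sqrt k).
\]
The last two terms are at most $Ct_*^3\le Ct_*^2/n$. The claim follows, since $s\ge\sigma n$.
\end{proof}

We can now determine the optimal error, with no upper restriction on $k$.

\begin{theorem}\label{thm:opt}
Suppose Assumption~A holds. There are $c,C>0$, depending only on $\sigma$, such that for all $k\ge Cn$
\[
-\frac{2\Neg}{s}\le\log\frac{\Ropt}{R_*}\le C\left(\frac{\log n}{n}+\Big(\frac nk\Big)^c\right).
\]
In particular, let $n\to\infty$, $k/n\to\infty$ and $\Neg=o(n)$, with $\sigma$ fixed, and put $\rho=\tau/n$. Then
\[
\frac{\Ropt}{n}=(1+o(1))\,(1-\rho)\left[(\det\Sigma)^{1/n}\,\rho^{\rho}\Big(\frac{\tau}{ek}\Big)^{2\rho}\right]^{1/(1-\rho)}.
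\]
\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:entropy}. Let $K=k/n$, and let $m_a$ and $m_g$ be the arithmetic and geometric means of the eigenvalues. Stirling's formula gives
\begin{equation}\label{eq:stirling}
\log\frac{R_*}{n}=\log(1-\rho)+\frac{\log m_g+\rho\log\frac{\rho}{m_a}-2\rho\log\frac{eK}{\rho}}{1-\rho}
+O\Big(\frac{\log n}{n}+\frac1K\Big).
\end{equation}
Thus the last statement follows from the first.

Let $C_1$ be the exponent in Proposition~\ref{prop:random} for the parameter $\sigma/2$. If $k\ge n^{C_1}$, the upper bound follows from that proposition, because $\E\,y^TBy=\trace(B\Sigma)=s$. Note that only the second moments of $y$ are used here.

Otherwise let $n_0=\lfloor K^{1/C_1}/2\rfloor<n$ and $m=\lfloor n/n_0\rfloor$. Sort the eigenvectors of $\Sigma$ by their eigenvalues, and deal them cyclically into $m$ groups. Each group has size $n_b\in\{\lfloor n/m\rfloor,\lceil n/m\rceil\}\subset[n_0,2n_0]$. Give it $k_b=\lfloor k/m\rfloor\ge n_b^{C_1}$ atoms and sparsity $\tau_b=\lfloor\tau/m\rfloor$.

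The sums of $\lambda_i$ over any two groups differ by $O(1)$, and so do the sums of $\log\lambda_i$. Hence the parameters $m_a,m_g,\rho,K$ of each group equal those of the whole problem up to factors $1+O(1/n_0)$. For $K\ge C$, each group therefore has $\tau_b\ge2$ and satisfies Assumption~A2 with $\sigma/2$. By Proposition~\ref{prop:random} and (\ref{eq:stirling}), the component of $y$ in that group can be represented with an error of at most
\[
n_b\,\frac{R_*}{n}\exp\Big(\frac{C\log K}{n_0}\Big).
\]
The union of these dictionaries has at most $k$ atoms, and at most $\tau$ of them are used for each signal. Summing the errors proves the claim, since $\log K/n_0\le CK^{-c}$.
\end{proof}

\section{Application to the DL classification problem}\label{sec:class}
By Lemma~\ref{lem:entropy} and Theorem~\ref{thm:opt}, a nearly optimal coder leaves the signals with a given support at relative entropy $o(n)$ from a Gaussian. This alone does not make their projections Gaussian, and the classifier may choose its projections after seeing $U$. The next proposition confines the non-Gaussian behavior to a small subspace that does not depend on $U$.

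\begin{proposition}\label{prop:regular}
Let $S=S(y)$ take finitely many values. Let $\Sigma_S$ be positive definite matrices with $\trace\,\Sigma_S=n$ and $\|\Sigma_S\|\le n/\tau$. Define $\Delta_S$ as in Lemma~\ref{lem:entropy}, and let $\Delta>0$ satisfy $\E\Delta_S\le\Delta$. There is a function $\epsilon(U)\ge0$ with
\[
\E\,\epsilon(U)\le5\Big(\frac{r(r+\ell)\Delta}{\tau}\Big)^{1/4}+\frac{3r}{\sqrt\tau}
\]
such that, for all $U$, $\eta$, $\psi$ and all matrices $L_S\in\R^{\ell\times n}$,
\[
\E_y\,\eta_{\psi(L_{S(y)}y)}(U^Ty)\le A_\psi(\eta)+\epsilon(U).
\]
\end{proposition}
\begin{proof}
Put $\gamma=(r(r+\ell)\Delta/\tau)^{1/2}$. We may assume $\gamma\le1$, as otherwise $\epsilon=1$ will do. Condition on $S$ and write $y=\Sigma_S^{1/2}\xi$. For a subspace $F$, let $K(F)$ be the relative entropy of $\Pi_F\xi$ with respect to the standard Gaussian on $F$. Then $0\le K(F)\le\Delta_S$.

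Start from $F_0=\{0\}$. Whenever adding at most $r+\ell$ dimensions to $F_0$ increases $K$ by more than $\gamma$, do so. The process stops at a subspace $F_0$ of dimension $d_S\le(r+\ell)\Delta_S/\gamma$, which depends on neither $U$ nor $L_S$.

Given $U$ and $L_S$, let $F$ be spanned by $F_0$ and the rows of $U^T\Sigma_S^{1/2}$ and $L_S\Sigma_S^{1/2}$. Then $K(F)-K(F_0)\le\gamma$. Set
\[
\xi_0=\Pi_{F_0}\xi,\qquad\xi'=\xi_0+(I-\Pi_{F_0})g ,
\]
with $g\sim\Nor(0,I_n)$ independent of $\xi$. By the chain rule, $K(F)-K(F_0)$ is the relative entropy of $\Pi_F\xi$ with respect to $\Pi_F\xi'$. The success rate is the mean of a function of $\Pi_F\xi$ with values in $[0,1]$. By Pinsker's inequality, replacing $\xi$ with $\xi'$ changes it by at most $\sqrt{\gamma/2}$.

After this replacement, condition also on $\xi_0$. The vectors $z=U^T\Sigma_S^{1/2}\xi'$ and $L_S\Sigma_S^{1/2}\xi'$ are jointly Gaussian. So the second equals $Mz+m$, with $M$ fixed and $m$ random and independent of $z$. The law of $z$ is $\Nor(z_0,T)$, where
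\[
z_0=U^T\Sigma_S^{1/2}\xi_0,\qquad T=U^T\Sigma'U,\qquad\Sigma'=\Sigma_S^{1/2}(I-\Pi_{F_0})\Sigma_S^{1/2}.
\]
Conditioning on $m$ and using (\ref{eq:tv}), we see that the success rate is at most
\[
A_\psi(\eta)+\|z_0\|/2+2\|T-I\|_F .
\]
We may thus take $\epsilon(U)=\sqrt{\gamma/2}+\E_{S,\xi_0}\big(\|z_0\|/2+2\|T-I\|_F\big)$.

It remains to average over $U$, first for a fixed $S$. Inequality (\ref{eq:dv}) with $f=\|\cdot\|^2/4$ gives $\E\|\xi_0\|^2\le4(\Delta_S+d_S)$. Hence
\[
\E\|z_0\|^2\le\frac rn\,\|\Sigma_S\|\;\E\|\xi_0\|^2\le\frac{4r(\Delta_S+d_S)}{\tau}.
\]
Furthermore $\E T=(\trace\,\Sigma'/n)\,I$, and
\[
0\le1-\frac{\trace\,\Sigma'}{n}\le\min\Big\{1,\frac{d_S}{\tau}\Big\},\qquad
\E\|T-\E T\|_F^2=\frac{r(r+1)\|\Sigma'\|_F^2}{n^2}\le\frac{2r^2}{\tau}.
\]
Averaging over $S$ with Jensen's inequality, we obtain
\[
\E\,\epsilon(U)\le\sqrt{\gamma/2}+3\sqrt{r\,\E(\Delta_S+d_S)/\tau}+3r/\sqrt\tau .
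\]
Finally $r\,\E(\Delta_S+d_S)/\tau\le2r(r+\ell)\Delta/(\gamma\tau)=2\gamma$, and $1/\sqrt2+3\sqrt2<5$.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose Assumption~A holds. There are $c,C>0$, depending only on $\sigma$, with the following property. Let $k\ge Cn$ and $1\le\lambda\le2$, and let a dictionary and coder, chosen independently of $U$, have error $R\le\lambda\Ropt$. Then, simultaneously for all label models $\eta$ and decision rules $\psi$,
\[
\sup_{W\in\R^{\ell\times k}}{\rm acc}(W)\le A_\psi(\eta)+\epsilon(U),
\]
where $\epsilon(U)\ge0$ and
\[
\E\,\epsilon(U)\le C\left[r(r+\ell)\left(\log\lambda+\frac{\Neg+\log n}{n}+\Big(\frac nk\Big)^c\right)\right]^{1/4}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:opt} and (\ref{eq:stirling}), we have $R\le s$ once $k/n$ is large enough. So the matrices of Lemma~\ref{lem:entropy} satisfy $\|\Sigma_S\|\le n/\tau$. Inequality (\ref{eq:entropy}) and Theorem~\ref{thm:opt} give
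\[
\frac{\E\Delta_S}{\tau}\le C\left(\log\lambda+\frac{\Neg+\log n}{n}+\Big(\frac nk\Big)^c\right).
\]
Apply Proposition~\ref{prop:regular} with $L_Sy=Wx_S(y)$. If $r^2\le\tau$, the term $3r/\sqrt\tau$ is at most $3(r^2/\tau)^{1/4}$ and is absorbed in the bound. If $r^2>\tau$, the claim holds with $\epsilon=1$.
\end{proof}

For instance, take Gaussian data, the rule (\ref{eq:rule}) and the noiseless labels in (\ref{eq:stripes}). Let $n\to\infty$, $k/n\to\infty$ and $\lambda\to1$. With probability tending to one, no classifier matrix has a success rate above $1/2+2/\omega+o(1)$, although the label depends on a single measurement. The proof shows that even a separate matrix $W$ for each support would not help.

\begin{remark}
{\rm The theorem applies to dictionaries learned from many samples. Fix $n$ and $k$. The function $\min_S\dist(y,V_S)^2$ is continuous in the $N$ subspaces $V_S$ of dimension at most $\tau$, which range over a compact set, and it is bounded by $\|y\|^2$. So it obeys a uniform law of large numbers. Suppose that $(D_p,X_p)$ is within a factor $\lambda$ of the infimum in (\ref{eq:dl}). Then, almost surely, the error of $D_p$ with best $\tau$-term coding has upper limit at most $\lambda\Ropt$ as $p\to\infty$. Moreover, $D_p$ is independent of $U$ when it is computed from $Y$ alone.}
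\end{remark}

\begin{remark}
{\rm A TT dictionary as in \cite{BPS} has the form $D=QD'$. The matrix $Q$ has $d$ orthonormal columns, $d$ being the last TT-rank, and $D'$ is an ar\-bi\-trary dictionary in $\R^d$. For $y\sim\Nor(0,I_n)$ and a coder acting on $Q^Ty$, the error is $n-d$ plus the error of $D'$ on $Q^Ty$. Suppose that $D'$ and the coder satisfy the hypotheses of Theorem~\ref{thm:main} in dimension $d$. Extend the matrices $\Sigma_S$ by the identity on the orthogonal complement of the range of $Q$. This leaves $\Delta_S$ unchanged and meets the hypotheses of Proposition~\ref{prop:regular}. So the theorem holds for the truncated model, with $d$ in place of $n$ in the bound.}
\end{remark}

\subsection{The price of a nonlinear classifier}
We now show that the obstruction comes from optimality, and not from sparsity or from the form of the classifier. For $0<\theta<1$, let $g,g'$ be jointly Gaussian standard vectors in $\R^r$ with $\E\,g'g^T=\theta I$, and set
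\[
\eta^\theta_j(g')=\E\big(\eta_j(g)\mid g'\big),\qquad A^\theta(\eta)=\E\max_j\eta^\theta_j(g').
\]

\begin{proposition}\label{prop:sharp}
Let $y\sim\Nor(0,I_n)$, and let $\tau/n\to\rho\in(0,1)$ as $n\to\infty$. Fix $0<\theta<1$ and $\lambda>(1-\theta^2)^{-1/(1-\rho)^2}$. There are dictionaries with $k=e^{\Theta(n)}$ atoms and least squares coders, independent of $U$, such that $R\le\lambda\Ropt$ for large $n$ and, for the rule (\ref{eq:rule}) and every fixed $\eta$,
\[
\liminf_{n\to\infty}\ \E_U\sup_W{\rm acc}(W)\ge A^\theta(\eta).
\]
\end{proposition}
\begin{proof}
Choose $\gamma>-\frac12\log(1-\theta^2)$ with $2\gamma/(1-\rho)^2<\log\lambda$. Let $M=\lceil e^{\gamma n}\rceil$ and $k=(n+1)M$. Draw $nM$ atoms as in Proposition~\ref{prop:random}, and $M$ further atoms uniformly on the sphere. We call the latter \emph{tags}. The coder selects the best $\tau-1$ atoms of the first family and the tag $d$ for which $d^Ty/\|y\|$ is closest to $\theta$. It then solves the least squares problem on this support.

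A given tag has $d^Ty/\|y\|\in[\theta,\theta+1/n]$ with probability $(1-\theta^2)^{n/2}e^{o(n)}$, which is much larger than $1/M$. So $\E|d^Ty/\|y\|-\theta|\to0$ for the selected tag. The two families are independent. We can therefore fix atoms in general position for which both this quantity and the error of the first family are at most their means. By Proposition~\ref{prop:random} with sparsity $\tau-1$, by (\ref{eq:stirling}), and since $\Ropt\ge R_*$,
\[
\log\frac R{\Ropt}\le2\Big(\frac{\tau}{s}-\frac{\tau-1}{s+1}\Big)\log M+o(1)=\frac{2\gamma}{(1-\rho)^2}+o(1).
\]

Let the column of $W$ for a tag $d$ be the canonical basis vector of index $j(d)=\argmax_j\eta^\theta_j(\sqrt n\,U^Td)$, and let the other columns be zero. The coefficient of the selected tag is almost surely nonzero, so the predicted class is $j(d)$. Given $y$, the pair $(U^Ty,\sqrt n\,U^Td)$ is centered Gaussian, and its covariance tends in probability to the nonsingular covariance of $(g,g')$. Its law thus converges in total variation, and the mean success rate tends to $A^\theta(\eta)$.
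\end{proof}

As $\theta\to1$, we have $\eta^\theta\to\eta$ in $L^1$, so $A^\theta(\eta)$ tends to the Bayes rate. A constant factor in the error therefore pays for nearly optimal classification.

At the other end, any $\lambda>1$ admits some $\theta>0$. Take two classes, with the label given by the sign of $\|g\|^2-r$, and let $r\to\infty$. Two linear forms of $g$ become asymptotically independent of this label, so $A_\psi(\eta)\to1/2$. On the other hand, $\|g\|^2$ and $\|g'\|^2$ have correlation $\theta^2$, and the central limit theorem gives
\[
\liminf_{r\to\infty}A^\theta(\eta)\ge\frac12+\frac{\arcsin\theta^2}{\pi}.
\]
Hence, for each fixed $\lambda>1$, there is a fixed $r$ for which the benchmark $A_\psi$ is exceeded by a constant. The condition $\lambda\to1$ for the asymptotic conclusion of Theorem~\ref{thm:main} cannot be relaxed.

\subsection{General densities in a fixed dimension}
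Lemma~\ref{lem:entropy} also has a consequence far from the Gaussian setting. We use the rule (\ref{eq:rule}), which does not change when the code is multiplied by a nonzero scalar. To exclude this trivial source of errors, we consider labels that are constant on lines through the origin. By a \emph{cell} we mean a Borel set of such lines.

\begin{theorem}\label{thm:general}
Fix $2\le\tau<n$, a distribution satisfying Assumption~A1, and numbers $n_p\ge2$, $\lambda\ge1$, $\varepsilon>0$. There are $k_0$ and $\gamma>0$ with the following property. Take a finite partition into cells of angular diameter at most $\gamma$, and give the cells independent uniform labels in $\{1,\dots,n_p\}$. Let a dictionary with $k\ge k_0$ atoms and a coder, both independent of the labels, have error $R\le\lambda\Ropt$. Then the supremum over $W$ of the success rate of the rule (\ref{eq:rule}) has expectation at most $1/n_p+\varepsilon$.
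\end{theorem}
\begin{proof}
Proposition~\ref{prop:random}, with the identity as covariance and $\sigma=1/n$, holds for every $y$. It gives $\Ropt=O(N^{-2/s})$ as $k\to\infty$. So in Lemma~\ref{lem:entropy} we have $b/a\to0$ and $\E\Delta_S\le\Delta$, for a constant $\Delta$ and all large $k$.

Let $0<\theta<1$. As $b/a\to0$, the direction of a $\Nor(0,\Sigma_S)$ vector converges in law to a uniform direction in $V_S$. This limit has no point masses, because $\tau\ge2$. We can thus choose $\gamma$ and $k_0$ so that every cell has $\Nor(0,\Sigma_S)$-measure at most $\theta^2$. By rotation, the choice does not depend on $V_S$.

Fix $S$, and let $p_i$ be the conditional probability of cell $i$ given $S$. At most $1/\theta$ cells have $p_i>\theta$, so their union has Gaussian measure at most $\theta$. Apply (\ref{eq:dv}) to $\log(1/\theta)$ times its indicator. We get
\[
\sum_{p_i>\theta}p_i\le\frac{\Delta_S+\log2}{\log(1/\theta)} .
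\]

In each cell with $0<p_i\le\theta$, draw a point $y_i$ from the law of $y$ given $S$ and that cell, independently of the labels $c_i$. By Jensen's inequality, the expected best contribution of these cells to the success rate is at most
\[
\frac1{n_p}+\sum_{j=1}^{n_p}\E\sup_{L\in\R^{n_p\times n}}\sum_{0<p_i\le\theta}p_i\Big(1_{c_i=j}-\frac1{n_p}\Big)1_{\psi(Ly_i)=j}.
\]
The sets $\{y:\ \psi(Ly)=j\}$ are Boolean combinations of a bounded number of halfspaces. Their VC dimension is therefore at most some $v=v(n,n_p)$. As $\sum_{p_i\le\theta}p_i^2\le\theta$, inequality (\ref{eq:vc}) bounds each expectation by $C_0\sqrt{v\theta}$. Averaging over $S$, the expected best success rate is at most
\[
\frac1{n_p}+\frac{\Delta+\log2}{\log(1/\theta)}+C_0\,n_p\sqrt{v\theta}.
\]
It remains to take $\theta$ small.
\end{proof}

A finite partition has finitely many labelings. So, for every sequence of dictionaries and coders with $k\to\infty$ and $R=O(\Ropt)$, there is one noiseless problem on which the best success rate is at most $1/n_p+\varepsilon$ for infinitely many $k$. Such a classifier is not universally consistent.

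The restriction $\tau\ge2$ is essential. Take cells whose boundaries have measure zero, let $\tau=1$, and assign to each atom the label of its cell. If $R\to0$, the angle between the lines of $y$ and of its atom tends to zero in probability, and the success rate tends to one.

\section{Conclusions}\label{sec:concl}
Under Assumption~A, for nearly Gaussian data in high dimension and highly overcomplete dictionaries, we have found the optimal error of the DL problem. We have shown that reaching it reduces the classifier to its affine benchmark when the labels depend on a few random directions. The reason is geometric. To minimize the residual, each support must serve signals spread over its whole span, and on these signals the classifier sees only linear functions. In this setting a fall in accuracy as the residual improves need not be overfitting, since it persists with unlimited data and the best classifier matrix.

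Our analysis does not settle the case of a moderate ratio $k/n$, nor the discriminative formulations in which the dictionary sees the labels. The exact best accuracy at a given ratio $R/\Ropt>1$ also remains open.

\begin{thebibliography}{99}

\bibitem{AEB} {\sc M.~Aharon, M.~Elad, and A.~Bruckstein}, {\em K-SVD: An algorithm for designing overcomplete dictionaries for sparse representation}, IEEE Trans. Signal Process., 54 (2006).

\bibitem{AT} {\sc M.~Ak\c{c}akaya and V.~Tarokh}, {\em A frame construction and a universal distortion bound for sparse representations}, IEEE Trans. Signal Process., 56 (2008).

\bibitem{BPS} {\sc D.~Brandoni, M.~Porcelli, and V.~Simoncini}, {\em A spectral PALM algorithm for matrix and tensor-train based Dictionary Learning}, arXiv preprint, 2021.

\bibitem{CN} {\sc A.~Coates and A.~Y. Ng}, {\em The importance of encoding versus training with sparse coding and vector quantization}, in Proc. ICML, 2011.

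\bibitem{CT} {\sc T.~M. Cover and J.~A. Thomas}, {\em Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{DF} {\sc P.~Diaconis and D.~Freedman}, {\em Asymptotics of graphical projection pursuit}, Ann. Statist., 12 (1984).

\bibitem{FRGR} {\sc A.~K. Fletcher, S.~Rangan, V.~K. Goyal, and K.~Ramchandran}, {\em Denoising by sparse approximation: Error bounds based on rate-distortion theory}, EURASIP J. Appl. Signal Process., 2006.

\bibitem{GMMM} {\sc B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari}, {\em Linearized two-layers neural networks in high dimension}, Ann. Statist., 49 (2021).

\bibitem{HL} {\sc H.~Hu and Y.~M. Lu}, {\em Universality laws for high-dimensional learning with random features}, IEEE Trans. Inform. Theory, 69 (2023).

\bibitem{Janson} {\sc S.~Janson}, {\em New versions of Suen's correlation inequality}, Random Structures Algorithms, 13 (1998), pp.~467--483.

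\bibitem{LS} {\sc K.~Luther and H.~S. Seung}, {\em Sensitivity of sparse codes to image distortions}, arXiv:2204.07466, 2022.

\bibitem{MBPSZ} {\sc J.~Mairal, F.~Bach, J.~Ponce, G.~Sapiro, and A.~Zisserman}, {\em Supervised dictionary learning}, arXiv:0809.3083, 2008.

\bibitem{MG} {\sc N.~A. Mehta and A.~G. Gray}, {\em Sparsity-based generalization bounds for predictive sparse coding}, in Proc. ICML, 2013.

\bibitem{MM} {\sc R.~Mulayoff and T.~Michaeli}, {\em On the minimal overcompleteness allowing universal sparse representation}, IEEE Trans. Inform. Theory, 65 (2019).

\bibitem{NOOK} {\sc Y.~Nakanishi-Ohno, T.~Obuchi, M.~Okada, and Y.~Kabashima}, {\em Sparse approximation based on a random overcomplete basis}, J. Stat. Mech. Theory Exp., 2016.

\bibitem{Tao} {\sc T.~Tao}, {\em Szemer\'edi's regularity lemma revisited}, Contrib. Discrete Math., 1 (2006).

\bibitem{VT} {\sc R.~Venkataramanan and S.~Tatikonda}, {\em The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding}, IEEE Trans. Inform. Theory, 63 (2017).

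\bibitem{Ver} {\sc R.~Vershynin}, {\em High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{YZG} {\sc K.~Yu, T.~Zhang, and Y.~Gong}, {\em Nonlinear learning using local coordinate coding}, in Advances in Neural Information Processing Systems 22, 2009.

\bibitem{Zador} {\sc P.~L. Zador}, {\em Asymptotic quantization error of continuous signals and the quantization dimension}, IEEE Trans. Inform. Theory, 28 (1982).

\bibitem{ZF} {\sc R.~Zamir and M.~Feder}, {\em On lattice quantization noise}, IEEE Trans. Inform. Theory, 42 (1996).

\end{thebibliography}

\appendix
\section{Tools from probability}\label{app:tools}
The first tool is a form of Suen's inequality.

\begin{theorem}\label{thm:suen}
{\rm \cite[Theorem~3]{Janson}} Let $(I_i)$ be finitely many indicator variables, indexed by the vertices of a graph with adjacency relation $\sim$. Suppose that any two disjoint subfamilies with no edge between them are independent. Set
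\[
\mu=\sum_i\E I_i,\qquad \mu_1=\max_i\sum_{j\sim i}\E I_j,\qquad \mu_2=\sum_{\{i,j\}:\,i\sim j}\E I_iI_j .
\]
Then
\[
\Prob\Big(\sum_iI_i=0\Big)\le\exp\Big(-\min\Big\{\frac{\mu}{2},\ \frac{\mu}{6\mu_1},\ \frac{\mu^2}{8\mu_2}\Big\}\Big).
\]
\end{theorem}

For the chain rule and the monotonicity of relative entropy we refer to \cite{CT}. Pinsker's inequality states that the total variation distance satisfies ${\rm TV}(P,Q)\le\sqrt{\KL(P\|Q)/2}$. Nonnegativity of the relative entropy of $P$ with respect to the law proportional to $e^fQ$ gives
\begin{equation}\label{eq:dv}
\E_Pf\le\KL(P\|Q)+\log\E_Qe^f .
\end{equation}
For a positive semidefinite matrix $T$ we have
\begin{equation}\label{eq:tv}
{\rm TV}\big(\Nor(z_0,T),\Nor(0,I)\big)\le\|z_0\|/2+2\|T-I\|_F .
\end{equation}
This is trivial if $\|T-I\|_F\ge1/2$. Otherwise it follows by applying Pinsker's inequality separately to the change of mean and to the change of covariance, since $u-\log(1+u)\le u^2$ for $u\ge-1/2$.

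Finally, let $\mathcal F$ be a class of subsets of a finite set, with VC dimension at most $v\ge1$. Let $p_i$ be real weights, and let $\xi_i$ be independent centered variables with $|\xi_i|\le1$. Then, for an absolute constant $C_0$,
\begin{equation}\label{eq:vc}
\E\sup_{F\in\mathcal F}\sum_{i\in F}p_i\xi_i\le C_0\Big(v\sum_ip_i^2\Big)^{1/2}.
\end{equation}
This is Dudley's inequality combined with the covering bound for VC classes \cite[Theorems~8.1.3 and~8.3.18]{Ver}, for the probability measure proportional to $(p_i^2)$.

\end{document}
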